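# ACCELERATED EXPECTATION MAXIMIZATION (EM)-TYPE ALGORITHMS FOR POISSON IMAGE RECONSTRUCTION WITH SUBMODULAR REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM-Type algorithms reconstruct an image from Poisson data by alternating an EM step with a regularization (denoising) step. For convex regularization their objective error decays like $1/k$. We show that the rate $1/k^2$ is attainable, up to logarithms, when the regularization is convex and submodular. Examples are total variation (TV) on a pixel graph, isotropic TV in the continuum, and Gibbs priors given by convex functions of pixel differences. For images with values in $[1,\kappa]$, a deterministic algorithm reaches error $\varepsilon$ per detected count with $\varepsilon^{-1/2}\,\mathrm{polylog}(\kappa/\varepsilon)$ projections and exactly solved regularization steps. This bound does not depend on the nonnegative imaging operator, the data, the dimensions or the regularization parameter. The exponent $1/2$ is optimal for deterministic algorithms that access the operator through projections. Convexity alone is not enough: for general convex regularization accessed through regularization steps, nearly $1/\varepsilon$ such steps are necessary, even with randomization and a known operator.

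*2020 Mathematics Subject Classification.* Primary: 90C25, 94A08; Secondary: 90C60, 92C55.

*Key words and phrases.* Expectation maximization, Poisson noise, total variation, submodularity, acceleration, complexity.

## 1. Introduction

In emission tomography, fluorescence microscopy and astronomy, the measurements are photon counts. An iterative reconstruction spends its time on two operations: applying the imaging operator or its transpose, and regularizing in the image domain. We study how many of these operations are needed.

Let $\Omega$ be a finite measure space, such as a set of pixels or a bounded domain. Detector $i\in\{1,\dots,M\}$ has a nonnegative response $a_i\in L^1(\Omega)$. The forward and back projections are
$$(Ax)_i=\int_\Omega a_ix,\qquad A^Tq=\sum_i q_ia_i .$$
The data satisfy $y_i\ge0$ and $Y:=\sum_iy_i>0$, and $a_i\ne0$ whenever $y_i>0$. With Poisson noise and the prior $e^{-\beta J(x)}$, $\beta>0$, the maximum a posteriori estimate minimizes
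$$E(x)=\beta J(x)+\sum_i\big((Ax)_i-y_i\log (Ax)_i\big).\tag{1}$$
We first minimize over
$$X=\{x:\ 1\le x\le\kappa\},\qquad L:=\log\kappa\ge1 .$$
Our upper bounds involve $\kappa$ only through $L$, which will allow us to return to the constraint $x\ge0$. A *regularization step* is the exact solution of a problem
$$\underset{x\in X}{\text{minimize}}\quad \beta J(x)+\int_\Omega\psi_\omega(x(\omega))\,d\omega\tag{2}$$
with convex pointwise fidelities $\psi_\omega$. Our algorithms use only $cx-w\log x$ and $cx+wx\log x$, where $c,w\in L^1(\Omega)$ and $w\ge0$. These correspond to Kullback–Leibler denoising with the two possible orders of the arguments.

Yan, Bui, Cong and Vese [24] proposed EM-Type algorithms for general $J$, with EM+TV as the main example, and analyzed their convergence. The closest quantitative result is that of Modrzyk, Bretin and Maxim [18], who prove the rate $O(1/k)$ for this iteration with convex $J$. For $J=0$ see [3, 25]. The methods in [5, 16] have the same order.

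Standard acceleration [6, 20] needs a Lipschitz gradient. On $X$ its worst-case constant is a power of $\kappa$, and $\kappa$ is at least of order $1/\varepsilon$ when images may vanish. Momentum has been added to EM+TV in computations [7, 14], and adaptive Bregman methods can certify faster convergence a posteriori [15]. However, relative smoothness alone does not permit acceleration [12], even for the entropy [1]. Nonnegativity of the matrix has led to accelerated, condition-free methods for least squares [11] and for packing and covering programs [10]. Those problems have no regularization coupling the unknowns.

We prove three results.

- If $J$ is convex and submodular, a deterministic algorithm finds $x$ with $E(x)-\min_XE\le\varepsilon Y$ in
$$O\big(\varepsilon^{-1/2}L^{5/2}\log^2(2L/\varepsilon)\big)$$
projections and regularization steps (Theorem 3.6). No background emission or condition number is needed.
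- Deterministic algorithms that access $A$ through projections need $\Omega(\varepsilon^{-1/2})$ of them, already for $J=0$ and $\kappa=3$ (Theorem 4.1).
- For general convex $J$ accessed through $k$ regularization steps, the worst-case error is $\Omega(Y/(k\log k))$, with $\kappa=O(k\log k)$. This holds for randomized algorithms that know $A$ (Theorem 5.2). In that generality the algorithm of [24] is optimal up to logarithms.

Section 2 recalls the EM-Type iteration and derives an estimate for its averaged iterates. Section 3 gives the accelerated algorithm and its analysis. The lower bounds are in Sections 4 and 5, and Section 6 concludes.

## 2. The EM-Type Iteration

Throughout, $J:X\to\mathbf R\cup\{+\infty\}$ is convex, lower semicontinuous in $L^2(\Omega)$, and finite somewhere. Since $X$ is weakly compact, the minimization problems below have solutions. Put $p_i=y_i/Y$ and
$$\Phi(x)=\frac1Y\Big(\beta J(x)+\sum_i(Ax)_i\Big),\qquad F(x)=\frac{E(x)}Y=\Phi(x)-\sum_ip_i\log(Ax)_i .$$
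Let $x^*$ minimize $F$ on $X$, and let $F^*=F(x^*)$. In the rest of Sections 2 and 3, $i$ runs over the detectors with $p_i>0$.

The EM-Type iteration of [24], restricted to $X$, is
$$e^t=x^t\,A^T\Big(\frac p{Ax^t}\Big),\qquad x^{t+1}\in\operatorname*{argmin}_{x\in X}\Big\{\Phi(x)-\int_\Omega e^t\log x\Big\}.\tag{3}$$
Note that $\int e^t=1$. We write $\varphi(r)=r-1-\log r\ge0$.

Part (a) below is known in essence [9, 18, 24]. Part (b) comes from keeping a term that this argument discards.

**Lemma 2.1.** *Let $x^0\in X$ and $n\ge1$.*

*(a) $F(x^t)$ is nonincreasing, and $F(x^n)-F^*\le2L/n$.*

*(b) If $n\ge2L$ and $\bar x=\frac1n\sum_{t=0}^{n-1}x^t$, then $F(\bar x)\le F(x^0)$ and*
$$\sum_ip_i\Big(\frac{(Ax^*)_i}{(A\bar x)_i}-4\Big)_+\le\frac{8L}n .\tag{4}$$

*Proof.* Jensen's inequality gives $\sum_ip_i\log\frac{(Ax)_i}{(Ax^t)_i}\ge\int e^t\log\frac x{x^t}$ for $x\in X$. Hence (3) does not increase $F$, and $F(\bar x)\le F(x^0)$ by convexity.

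Let $\mathbb E$ denote expectation for the probability measure $p_ia_i(\omega)x^*(\omega)\,d\omega/(Ax^*)_i$ on pairs $(i,\omega)$. Its first marginal is $p$. Put
$$\rho^t_i=\frac{(Ax^*)_i}{(Ax^t)_i},\qquad r_t(i,\omega)=\rho_i^t\,\frac{x^t(\omega)}{x^{t+1}(\omega)} .$$
Optimality in (3), tested in the direction $x^*-x^{t+1}$, gives
$$\Phi(x^{t+1})-\Phi(x^*)\le1-\int e^t\frac{x^*}{x^{t+1}}=1-\mathbb Er_t .$$
Adding $\mathbb E\log\rho^{t+1}+\mathbb E\varphi(r_t)$ to both sides yields
$$F(x^{t+1})-F^*+\mathbb E\varphi(r_t)\le\mathbb E\log\frac{\rho^{t+1}x^{t+1}}{\rho^tx^t}.$$
Sum over $0\le t<n$. The right side telescopes to at most $2L$, because $\rho^n/\rho^0\le\kappa$ and $x^n/x^0\le\kappa$. This proves (a), and also $\sum_t\mathbb E\varphi(r_t)\le2L$.

Two applications of the arithmetic–geometric mean inequality give
$$\frac{(Ax^*)_i}{(A\bar x)_i}\le\Big(\prod_{t<n}\rho_i^t\Big)^{1/n}=\Big(\frac{x^n}{x^0}\prod_{t<n}r_t\Big)^{1/n}\le\frac2n\sum_{t<n}r_t ,$$
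since $e^{L/n}\le2$. The tangent to $\varphi$ at $2$ shows that $(r-2)_+\le2\varphi(r)$. So the left side of (4) is at most $\frac4n\sum_t\mathbb E\varphi(r_t)\le8L/n$. $\square$

## 3. Accelerated EM-Type Algorithms for Poisson Data

In this section we make one further assumption. Here $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

**Assumption 1.** $J$ is submodular: $J(x\vee x')+J(x\wedge x')\le J(x)+J(x')$ for all $x,x'\in X$.

**Remark 1.** The following regularizations, and their sums, satisfy all our assumptions.

- On pixels, $\sum_{j,l}w_{jl}\,\psi(x_j-x_l)$ with $w_{jl}\ge0$ and $\psi:\mathbf R\to\mathbf R$ convex. This includes anisotropic TV, TV on any weighted graph, and the quadratic gradient, Huber and log-cosh priors.
- On pixels, $\sum_{j,l}w_{jl}\,x_j\psi(x_l/x_j)$ with the same $w$ and $\psi$, since $\psi'(x_l/x_j)$ is nonincreasing in $x_j$. Good's roughness is the case $\psi(r)=(r-1)^2$.
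- On a bounded domain, the isotropic total variation $|Dx|(\Omega)$. This follows from the coarea formula and the submodularity of the perimeter [2].
- Pointwise convex penalties, such as $\|x\|_2^2$, and pointwise interval constraints.

The forward-difference discretization of isotropic TV is not submodular and is not covered. For TV on a graph, problem (2) with general convex fidelities can be treated by parametric maximum flow [17].

The algorithm works in stages. Each stage has an integer $k\ge2$ and a reference image $\bar x$ obtained from Lemma 2.1. It looks for a better image of the form $(\bar x+v)/2$. Define
$$(Bv)_i=\frac{(Av)_i}{(A\bar x)_i},\qquad g(v)=-\sum_ip_i\log\big(1+(Bv)_i\big),\qquad G=g+\tfrac12\Phi .$$
We apply accelerated dual averaging [20, 22] to $G$, with an entropy whose weight varies over the image. Let
$$h(v)=v\Big(1+\frac{\log v}L\Big).$$
On $[1,\kappa]$,
$$v\le h(v)\le2v,\qquad 0<h'(v)\le3,\qquad h''(v)=\frac1{Lv}.\tag{5}$$
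We call $\ell_i(v)=(Bh(v))_i$ the *load* of $v$ on detector $i$. For vectors indexed by detectors we write $\langle\lambda,\nu\rangle=\sum_ip_i\lambda_i\nu_i$ and $\|\lambda\|^2=\langle\lambda,\lambda\rangle$.

A *model* is a function $P(v)=\alpha J(v)+\int cv+\text{const}$, with $\alpha>0$ and $c\in L^1(\Omega)$. We also allow $P=0$. For *weights* $\lambda_i\in[1,k]$, put
$$Q_\lambda(v)=P(v)+\langle\lambda,\ell(v)\rangle,\qquad\Psi(\lambda)=\min_XQ_\lambda .$$
Let $v(\lambda)$ be a minimizer, and let $\ell[\lambda]=\ell(v(\lambda))$. Since
$$\langle\lambda,\ell(v)\rangle=\int_\Omega A^T\Big(\frac{p\lambda}{A\bar x}\Big)\,h(v),$$
computing $v(\lambda)$ and $\ell[\lambda]$ takes one back projection, one regularization step and one forward projection.

The weights must meet two opposing demands. They must dominate the loads, so that the entropy controls the curvature of $g$. But every increase of a weight enlarges the final error bound, so increases must be justified, on average, by the load that remains after them. Algorithm 1 meets both demands. Set $\gamma=1/(54L)$.

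> **Algorithm 1** Search for the weights.
>
> **Input:** a model $P$, previous weights $\lambda^\circ$
>
> Set $\lambda=\lambda^\circ$ and repeat:
>
> 1. *(Raise.)* While $I=\{i:\ \ell_i[\lambda]>6\lambda_i,\ \lambda_i<k\}$ is nonempty, replace $\lambda_i$ by $\min\{(1+\gamma)\lambda_i,k\}$ for all $i\in I$ simultaneously.
> 2. *(Test.)* If $\langle\lambda-\lambda^\circ,\ell[\lambda]\rangle\ge\frac14\langle\lambda-\lambda^\circ,\lambda\rangle-\frac1k$, return $(\lambda,v(\lambda))$.
> 3. *(Lower.)* Replace $\lambda$ by $\lambda-\gamma(\lambda-\lambda^\circ)$.

> **Algorithm 2** Accelerated EM-Type algorithm.
>
> **Input:** $\kappa$
>
> Let $x^{(0)}$ be the result of one step of (3) from the constant image $1$.
>
> **for** $m=1,2,\dots$ **do**
>
> 1. Set $k=\lceil(5/4)^m\rceil$ and $n=\lceil kL\rceil$. Run (3) from $x^0=x^{(m-1)}$, and put $\bar x=\frac1n\sum_{t<n}x^t$.
> 2. Set $u^0=v^0=1$, $\lambda^0=1$ and $P_0=0$.
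> 3. For $t=1,\dots,k$, with $\theta_t=\frac2{t+1}$ and $\alpha_t=\frac t{96L}$, set
>    - $z^t=(1-\theta_t)u^{t-1}+\theta_tv^{t-1}$,
>    - $P_t(v)=P_{t-1}(v)+\alpha_t\big[g(z^t)+\int\nabla g(z^t)(v-z^t)+\frac12\Phi(v)\big]$,
>    - $(\lambda^t,v^t)=$ the output of Algorithm 1 for $(P_t,\lambda^{t-1})$,
>    - $u^t=(1-\theta_t)u^{t-1}+\theta_tv^t$.
> 4. Set $x^{(m)}=(\bar x+u^k)/2$.

Several ingredients have precedents. Increasing coordinate weights occur in adaptive dual averaging [13]. Small multiplicative moves in both directions are used for positive linear programs in [4]. Charging the treatment of overloads to a potential is the idea behind width reduction in [8].

### 3.1. The Weights are Found in Polylogarithmically Many Steps

Fix a model $P$. For $v,v'\in X$ define
$$\chi_i(v,v')=\frac{(B|v-v'|)_i^2}{\ell_i(v)+\ell_i(v')} .$$

**Lemma 3.1.** *If $v=v(\lambda)$, then for all $v'\in X$,*
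$$Q_\lambda(v')\ge\Psi(\lambda)+\frac1{2L}\langle\lambda,\chi(v,v')\rangle .\tag{6}$$

*Proof.* Let $d=h(v')-h(v)-h'(v)(v'-v)$. Convexity of $P$ and first-order optimality of $v$ give $Q_\lambda(v')-Q_\lambda(v)\ge\langle\lambda,Bd\rangle$. By (5), $d\ge(v'-v)^2/(2L(v+v'))$. The Cauchy–Schwarz inequality gives
$$\Big(B\frac{(v'-v)^2}{v+v'}\Big)_i\ge\frac{(B|v'-v|)_i^2}{(B(v+v'))_i}\ge\chi_i(v,v').\qquad\square$$

By (5) we also have $|\ell(v)-\ell(v')|\le3B|v-v'|$. So (6) shows that all minimizers of $Q_\lambda$ have the same loads.

The next lemma is the comparison principle of Topkis [21] in our setting. It is the only use of Assumption 1.

**Lemma 3.2.** *If $\lambda\le\lambda'$, then $\ell[\lambda']\le\ell[\lambda]$.*

*Proof.* Let $v=v(\lambda)$ and $v'=v(\lambda')$. The function $Q_\lambda$ is submodular, and $Q_{\lambda'}-Q_\lambda$ is nondecreasing in the image. Hence
$$Q_\lambda(v\vee v')+Q_{\lambda'}(v\wedge v')\le Q_\lambda(v)+Q_{\lambda'}(v').$$
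Thus $v\wedge v'$ minimizes $Q_{\lambda'}$, and $\ell[\lambda']=\ell(v\wedge v')\le\ell(v)$. $\square$

A single load may collapse after a small change of the weights. The loads are nevertheless stable on average.

**Lemma 3.3.** *If $\delta:=|\lambda'-\lambda|\le\gamma\lambda$, then*
$$\tfrac12\langle\delta,\ell[\lambda]\rangle\le\langle\delta,\ell[\lambda']\rangle\le2\langle\delta,\ell[\lambda]\rangle .$$

*Proof.* Let $v,v'$ be the two minimizers and $\ell,\ell'$ their loads. Put $\chi=\chi(v,v')$ and $Z=\langle\delta,|\ell-\ell'|\rangle$. By (6) and $Q_{\lambda'}(v')\le Q_{\lambda'}(v)$,
$$\frac1{2L}\langle\lambda,\chi\rangle\le Q_\lambda(v')-Q_\lambda(v)\le\langle\lambda'-\lambda,\ell-\ell'\rangle\le Z .$$
The Cauchy–Schwarz inequality now gives
$$Z^2\le9\langle\delta,\chi\rangle\langle\delta,\ell+\ell'\rangle\le18\gamma L\,Z\,\langle\delta,\ell+\ell'\rangle .$$
Therefore $|\langle\delta,\ell\rangle-\langle\delta,\ell'\rangle|\le Z\le\frac13(\langle\delta,\ell\rangle+\langle\delta,\ell'\rangle)$, which implies the claim. $\square$

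**Lemma 3.4.** *Algorithm 1 stops after $O(L^2\log^2k)$ evaluations of $\ell[\cdot]$. Its output satisfies $\lambda^\circ\le\lambda\le k$ and*
$$\min\{\ell_i[\lambda],k\}\le6\lambda_i\quad\text{for all }i,\tag{7}$$
$$\langle\lambda-\lambda^\circ,\ell[\lambda]\rangle\ge\tfrac18\big(\|\lambda\|^2-\|\lambda^\circ\|^2\big)-\tfrac1k .\tag{8}$$

*Proof.* Every update preserves $\lambda^\circ\le\lambda\le k$ and changes $\lambda$ by at most $\gamma\lambda$. Put $c(\lambda)=\langle\lambda-\lambda^\circ,\lambda\rangle$, so that
$$\|\lambda\|^2-\|\lambda^\circ\|^2\le2c(\lambda).\tag{9}$$
At termination $I$ is empty and the test succeeds. This gives (7) and (8). It remains to count the evaluations.

*Each raising phase is short.* By Lemma 3.2, no load increases during a raising phase. A detector outside $I$ therefore stays outside $I$ throughout the phase. So a detector raised in the last update was raised in every update of the phase. There are thus at most $1+\log k/\log(1+\gamma)=O(L\log k)$ updates.

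*A potential increases.* Let $\Theta(\lambda)=\Psi(\lambda)-\|\lambda\|^2$. By the definition of $\Psi$,
$$\langle\lambda'-\lambda,\ell[\lambda']\rangle\le\Psi(\lambda')-\Psi(\lambda)\le\langle\lambda'-\lambda,\ell[\lambda]\rangle .\tag{10}$$
For a raising update $\lambda'=\lambda+\delta$, Lemma 3.3 and the definition of $I$ give
$$\Psi(\lambda')-\Psi(\lambda)\ge\tfrac12\langle\delta,\ell[\lambda]\rangle\ge3\langle\delta,\lambda\rangle\ge\|\lambda'\|^2-\|\lambda\|^2 .$$
So $\Theta$ does not decrease.

For a lowering update $\lambda'=\lambda-\gamma\mu$, where $\mu=\lambda-\lambda^\circ$, Lemma 3.3 and the failed test give
$$\Psi(\lambda')-\Psi(\lambda)\ge-2\gamma\langle\mu,\ell[\lambda]\rangle\ge-\tfrac12\gamma c(\lambda).$$
Moreover $\|\lambda\|^2-\|\lambda'\|^2\ge(2-\gamma)\gamma c(\lambda)$, since $\|\mu\|^2\le c(\lambda)$. So $\Theta$ increases by at least $\gamma c(\lambda)$.

*Few tests fail.* At a failed test, $4/k<c(\lambda)\le k^2$. This range is covered by $O(\log k)$ intervals $(C,2C]$. Consider any $q\ge2$ failed tests whose values of $c$ lie in one such interval. Let $\lambda$ be the first and $\lambda'$ the last of their weight vectors. Then
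$$\Theta(\lambda')-\Theta(\lambda)\ge(q-1)\gamma C .$$
If $\lambda_i'>\lambda_i$, then $\lambda_i<k$. Since $I$ is empty at a test, this implies $\ell_i[\lambda]\le6\lambda_i\le6\lambda_i'$. Hence (10) gives $\Psi(\lambda')-\Psi(\lambda)\le6c(\lambda')$. Also $\|\lambda\|^2-\|\lambda'\|^2\le2c(\lambda)$, by (9) and $\lambda'\ge\lambda^\circ$. Together these give
$$\Theta(\lambda')-\Theta(\lambda)\le16C .$$
Thus $q\le1+16/\gamma$. In total $O(L\log k)$ tests are made, each preceded by one raising phase. $\square$

### 3.2. Convergence Rate

**Lemma 3.5.** *Stage $m$ of Algorithm 2 satisfies*
$$F(x^{(m)})-F^*\le\tfrac12\big(F(x^{(m-1)})-F^*\big)+\frac{2^{16}L}{k^2}.$$

*Proof.* Put $S_t=\sum_{s\le t}\alpha_s=t(t+1)/(192L)$. For $1\le t\le k$,
$$\theta_t=\frac{\alpha_t}{S_t}\ge\frac1k,\qquad S_t\theta_t^2\le\frac1{48L}.$$
Let $\ell^t=\ell(v^t)$ and $\Psi_t=P_t(v^t)+\langle\lambda^t,\ell^t\rangle$. The image $v^0=1$ minimizes $\langle\lambda^0,\ell(\cdot)\rangle$, and $\ell^0=B1\le1$. So (6) and (7) are available at $t=0$ too.

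Fix $t\ge1$, and write $\mu=\lambda^t-\lambda^{t-1}\ge0$ and $\chi=\chi(v^{t-1},v^t)$. We first bound the linearization error
$$D_t=g(u^t)-g(z^t)-\int\nabla g(z^t)(u^t-z^t)=\sum_ip_i\,\varphi\Big(\frac{1+(Bu^t)_i}{1+(Bz^t)_i}\Big).$$
We have $\varphi(b/a)\le(b-a)^2/(ab)$ and $u^t-z^t=\theta_t(v^t-v^{t-1})$. Also
$$(1+Bu^t)(1+Bz^t)\ge1+\theta_tB(v^t+v^{t-1})\ge1+\frac{\ell^t+\ell^{t-1}}{2k}.$$
Consequently
$$D_t\le\theta_t^2\sum_ip_i\,\chi_i\min\{\ell_i^t+\ell_i^{t-1},2k\}.$$
If $\ell_i^t\le\ell_i^{t-1}$, the minimum is at most $12\lambda_i^{t-1}$ by (7). Otherwise it is at most $12\lambda_i^t=12\lambda_i^{t-1}+12\mu_i$, and in this case $\chi_i\le\ell_i^t+\ell_i^{t-1}\le2\ell_i^t$. Therefore
$$S_tD_t\le\frac1{4L}\langle\lambda^{t-1},\chi\rangle+\frac12\langle\mu,\ell^t\rangle .\tag{11}$$

Convexity of $g$ and $\Phi$ gives
$$S_tG(u^t)\le S_{t-1}G(u^{t-1})+P_t(v^t)-P_{t-1}(v^t)+S_tD_t,\tag{12}$$
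where $S_0G(u^0)$ means $0$. Lemma 3.1, applied to $P_{t-1}$ and $\lambda^{t-1}$ with $v'=v^t$, gives
$$\Psi_t\ge\Psi_{t-1}+P_t(v^t)-P_{t-1}(v^t)+\frac1{2L}\langle\lambda^{t-1},\chi\rangle+\langle\mu,\ell^t\rangle .\tag{13}$$
Let $\Gamma_t=\Psi_t-S_tG(u^t)$. By (11)–(13) and (8),
$$\Gamma_t-\Gamma_{t-1}\ge\tfrac12\langle\mu,\ell^t\rangle\ge\tfrac1{16}\big(\|\lambda^t\|^2-\|\lambda^{t-1}\|^2\big)-\tfrac1{2k}.$$
Since $\Gamma_0\ge0$ and $\|\lambda^0\|=1$, we obtain $\Gamma_k\ge\|\lambda^k\|^2/16-1$.

Now put $\rho=Bx^*$. Convexity of $g$ gives $P_k\le S_kG$, and so $\Psi_k\le S_kG(x^*)+2\langle\lambda^k,\rho\rangle$. For $0\le\lambda\le k$ we have
$$2\lambda\rho_i-\frac{\lambda^2}{16}\le8\lambda-\frac{\lambda^2}{16}+2k(\rho_i-4)_+\le256+2k(\rho_i-4)_+ .$$
Using (4) with $n\ge kL\ge2L$, we conclude that
$$S_k\big(G(u^k)-G(x^*)\big)\le2\langle\lambda^k,\rho\rangle-\frac{\|\lambda^k\|^2}{16}+1\le256+16+1 .$$
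Hence $G(u^k)-G(x^*)\le2^{16}L/k^2$.

Finally, let $C_0=\frac12\Phi(\bar x)-\sum_ip_i\log\frac{(A\bar x)_i}2$. Convexity of $\Phi$ and concavity of the logarithm give, respectively,
$$F(x^{(m)})\le C_0+G(u^k),\qquad C_0+G(x^*)\le\tfrac12\big(F(\bar x)+F^*\big).$$
The lemma follows because $F(\bar x)\le F(x^{(m-1)})$. $\square$

**Theorem 3.6.** *Let $J$ be proper, convex, lower semicontinuous and submodular on $X$, and let $0<\varepsilon<1$. With exactly solved regularization steps, Algorithm 2 produces $x\in X$ with*
$$E(x)-\min_XE\le\varepsilon Y$$
*after at most*
$$C\,\varepsilon^{-1/2}L^{5/2}\log^2(2L/\varepsilon)$$
*forward projections, back projections and regularization steps. Here $C$ is an absolute constant.*

*Proof.* Lemma 2.1 gives $F(x^{(0)})-F^*\le2L$. Since $\frac{25}{32}2^{19}+2^{16}\le2^{19}$, Lemma 3.5 and induction give
$$F(x^{(m)})-F^*\le2^{19}L\,(4/5)^{2m}.$$
Stop at the first $m$ for which the right side is at most $\varepsilon$. The last stage then has $k=O(\sqrt{L/\varepsilon})$. By Lemma 3.4, a stage uses $O(kL^2\log^2k)$ operations, including its EM-Type steps. The values of $k$ grow geometrically, so the total is of the same order as the bound for the last stage. $\square$

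**Corollary 3.7.** *Let $J$ have the properties in Theorem 3.6 on the bounded nonnegative images, and let $x^*$ minimize $E$ there. Suppose we are given $\kappa_0\ge e$ and an image $x^0$, bounded away from $0$ and $\infty$, such that*
$$x^*\le\kappa_0x^0,\qquad E(x^0)-E(x^*)\le\kappa_0Y .\tag{14}$$
*Then, for $0<\varepsilon<1$, error $\varepsilon Y$ is reached with $O(\varepsilon^{-1/2}\log^{9/2}(\kappa_0/\varepsilon))$ projections and regularization steps.*

*Proof.* Let $\eta=\varepsilon/(2\kappa_0)$. The image $(1-\eta)x^*+\eta x^0$ lies between $\eta x^0$ and $\kappa_0x^0$, and its error is at most $\varepsilon Y/2$. The substitution $x=\eta x^0x'$ maps this box to $X$ with $\kappa=2\kappa_0^2/\varepsilon$. It preserves all assumptions. Apply Theorem 3.6 with accuracy $\varepsilon/2$. $\square$

**Remark 2.** For TV on a pixel graph, (14) requires no knowledge of the solution. Suppose the sensitivities $s_j=\sum_{i=1}^MA_{ij}$ are positive. Take the constant image $x^0=Y/\sum_js_j$ and
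$$\kappa_0=\max\Big\{e,\ \sum_js_j\Big/\min_js_j\Big\}.$$
Optimality of $x^*$ under scaling gives $\sum_js_jx_j^*+\beta J(x^*)=Y$. Hence $x^*\le\kappa_0x^0$ and $E(x^0)-E(x^*)\le Y\log\kappa_0$, for all $y$ and $\beta$.

**Remark 3.** Theorem 3.6 also covers a known background emission $b_i\ge0$. Add to $\Omega$ a point of unit mass at which $a_i=b_i$, and let $J$ constrain the value there to be $1$.

## 4. The Exponent 1/2 is Optimal for Deterministic Algorithms

We use the resisting oracle method of [19]. To keep the matrix nonnegative we use bounded block vectors orthogonal to the queries, as in [10].

**Theorem 4.1.** *Let $J=0$ and $\kappa=3$. Consider a deterministic algorithm that accesses $A$ through at most $k$ forward and back projections. There are a nonnegative square matrix of order $O(k^2)$ and data $y$ for which its output $x\in X$ satisfies*
$$E(x)-\min_XE\ge\frac Y{512(k+1)^2}.$$

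*Proof.* Let $T=k+1$ and $n=4(T+1)$. Divide both pixels and detectors into $T$ blocks of size $n$. We will choose $u_t,w_t\in[-1,1]^n$, orthogonal to the constant vector and with squared Euclidean norm at least $n/2$.

For a vector $x$ with blocks $x_t$, let $m_t$ be the mean of $x_t$ and let $\xi_t=w_t^Tx_t/n$. Put $m_0=m_1$ and $\xi_0=0$. Define block $t$ of $Ax$ by
$$(Ax)_t=(m_{t-1}+m_t)\mathbf 1+(\xi_t-\xi_{t-1})u_t .$$
The entries of $A$ are nonnegative. Fix $u_1\in\{\pm1\}^n$ with zero sum. Let $y$ equal $4\cdot\mathbf 1+u_1/2$ on the first block and $4\cdot\mathbf 1$ on the others, so that $Y=4nT$. The image with blocks $2\cdot\mathbf 1+nw_t/(2\|w_t\|_2^2)$ lies in $X$ and solves $Ax=y$.

Regard the output as a forward query with number $T$. When query $t$ has been posed, make two choices:

- choose $w_t$ orthogonal to block $t$ of all forward queries numbered at most $t$;
- if $t\ge2$, choose $u_t$ orthogonal to block $t$ of all back projection queries numbered less than $t$.

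Together with the zero sum, each choice imposes at most $T+1$ linear equations. A vertex of the corresponding section of the cube has at least $n-T-1\ge n/2$ entries equal to $\pm1$. So the choices are possible. The answer to query $t$ involves only $u_s,w_s$ with $s\le t$, and all answers are therefore consistent with the final matrix.

The output has $\xi_T=0$. Put $d_1=\xi_1-\frac12$ and $d_t=\xi_t-\xi_{t-1}$ for $t\ge2$. Then $\sum_td_t=-\frac12$, so
$$\|Ax-y\|_2^2\ge\frac n2\sum_td_t^2\ge\frac n{8T}.$$
On $X$ we have $|\xi_t|\le1$, so the entries of $Ax$ and $y$ are at most $8$. The inequality $b\,\varphi(a/b)\ge(a-b)^2/(2\max\{a,b\})$ gives
$$E(x)-\min_XE=\sum_iy_i\,\varphi\Big(\frac{(Ax)_i}{y_i}\Big)\ge\frac n{128T}=\frac Y{512T^2}.\qquad\square$$

## 5. EM-Type Algorithms are Nearly Optimal for General Convex Regularization

For weighted Gaussian noise, the EM-Type algorithm of [24] is a proximal gradient method in a fixed metric, so [6] accelerates it for every convex $J$. We now show that the Poisson case is different.

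In this section the algorithm knows $A$ and $y$. It may use randomness and unlimited computation. It accesses $J$ only through regularization steps (2), with arbitrary continuous, strictly convex fidelities $\psi_j$ on $[1,\kappa]$. Chains that are revealed gradually are a standard device in lower bounds for proximal oracles [23]. Our chain uses the fact that a pointwise fidelity cannot reliably penalize a hidden line of pixels more than a hidden scattered set.

A *level* is an $n\times n$ grid of pixels, with $n$ divisible by $8$. Let $W$ be a uniformly random row of the grid. Cut every row into $8$ equal segments, and let $R$ consist of one uniformly random pixel from each segment. All these choices are independent.

**Lemma 5.1.** *For any fixed numbers $c_j\ge0$, we have $\sum_{j\in W}c_j\le\sum_{j\in R}c_j$ with probability at least $1/4$.*

*Proof.* Let $m$ be a median of the row sums. Then $\sum_Wc_j\le m$ with probability at least $1/2$, which settles the case $m=0$.

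If $m>0$, let $Z=\sum_{j\in R}\min\{c_j/m,1\}$. This is a sum of independent variables in $[0,1]$. Its mean $\nu$ is at least $\frac8n\cdot\frac n2=4$, and its variance is at most $\nu$. Chebyshev's inequality gives $\mathbb P(Z<1)\le\nu/(\nu-1)^2\le4/9$. Since $Z\ge1$ implies $\sum_Rc_j\ge m$, the required probability is at least $5/18$. $\square$

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $k\ge2$ there are $\kappa=O(k\log k)$, a zero-one matrix $A$ with $O(k^3\log^3k)$ columns, and data $y$, such that every randomized algorithm making at most $k$ regularization steps satisfies*
$$\mathbb P\Big(E(x)-\min_XE\ge\frac{cY}{k\log k}\Big)\ge\frac34$$
*for some convex $J$, where $x\in X$ is its output. The function $J$ is the indicator of a polytope.*

*Proof.* **The instance.** Choose $T=O(k\log k)$ with $32k\lceil\log_2(4T)\rceil\le T$. Put
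$$n=144T,\qquad\kappa=n+1,\qquad\delta=\frac1{4T}.$$
The image consists of $T$ levels, with independent pairs $(W_t,R_t)$ as above. The matrix $A$ sums each row of each level. Set $y_i=9n$, so that $Y=9Tn^2$.

A *flow* is a sequence $f=(r_t,w_t)_{t=1}^T$ in $[0,1]^2$ such that
$$r_t+w_t\ge r_{t-1}-\delta,\qquad r_0:=1 .\tag{15}$$
For a pixel $j$ of level $t$, let $b_j(f)=\max\{r_t1_{j\in R_t},\,w_t1_{j\in W_t}\}$. Let $J$ be the indicator of the polytope
$$K=\{x\in X:\ x\ge1+nb(f)\text{ for some flow }f\}.$$
The flow $r\equiv1$, $w\equiv0$ gives an image $1+nb(f)\in K$ with $Ax=y$. Hence the error of any $x\in K$ is $\sum_iy_i\varphi((Ax)_i/y_i)$.

By averaging, it suffices to treat a deterministic algorithm and this random $J$.

**One step reveals few levels.** Suppose that all answers so far are determined by the levels up to a stopping time $\tau<T$; initially $\tau=0$. Then so are the next fidelities $\psi_j$. Define
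$$\bar\psi_j(b)=\min\{\psi_j(x):\ 1+nb\le x\le\kappa\},\qquad0\le b\le1 .$$
These functions are continuous, convex and nondecreasing. The regularization step amounts to minimizing $\sum_j\bar\psi_j(b_j(f))$ over flows. Among the optimal flows, choose one that minimizes $\sum_t(2r_t+w_t)$. It satisfies
$$r_t+w_t=(r_{t-1}-\delta)_+,\tag{16}$$
since otherwise $r_t$ or $w_t$ could be decreased.

Set $U_\tau=1$. For $t>\tau$, let $a=U_{t-1}/2$, and let $c_j\ge0$ be the right derivative of $\bar\psi_j$ at $a$. Call level $t$ *good* if $\sum_{W_t}c_j\le\sum_{R_t}c_j$. Put $U_t=a$ if it is good, and $U_t=U_{t-1}$ otherwise.

We claim that $r_t\le U_t$ for $t\ge\tau$. By induction and (16), only a good level needs checking. Suppose that $r_t>a$ at such a level, and move the amount $r_t-a$ from $r_t$ to $w_t$. The result is a flow. The new $w_t$ is at most $a$, because $r_t+w_t\le r_{t-1}\le2a$. By convexity, each pixel of $R_t$ saves at least $c_j(r_t-a)$, while each pixel of $W_t\setminus R_t$ costs at most $c_j(r_t-a)$ more. So the new flow is optimal and has a smaller value of $\sum_t(2r_t+w_t)$. This contradiction proves the claim.

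Let $\tau'$ be the first $t>\tau$ with $U_t\le\delta$, or $T$ if there is none. By the claim and (16), the chosen flow vanishes after level $\tau'$. The unique answer is therefore also the minimizer over the images in $K$ that admit such a flow. That set depends only on the levels up to $\tau'$, and hence so does the answer.

By Lemma 5.1, each level after $\tau$ is good with probability at least $1/4$, conditionally on the preceding levels. Thus $\mathbb E(\tau'-\tau)\le4\lceil\log_2(4T)\rceil$. If $\tau=T$, we simply put $\tau'=T$. After $k$ steps the stopping time $\tau_k$ satisfies $\mathbb E\tau_k\le T/8$, so
$$\mathbb P(\tau_k=T)\le1/8 .$$

**The output is inaccurate.** Suppose that the output $x$ has error less than $n^2/16$. Then $x\in K$, with some flow $f$. Since $\varphi(r)\ge\max\{0,r/2-1\}$, the detectors of the rows $W_1,\dots,W_T$ show that the error is at least
$$\frac{n^2}2\sum_tw_t-9Tn=\frac{n^2}2\sum_tw_t-\frac{n^2}{16}.$$
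Hence $\sum_tw_t<1/4$. Summing (15) gives $r_T\ge1/2$, so $x\ge n/2$ on $R_T$.

The same inequality for $\varphi$, applied to all detectors, gives $\sum_jx_j\le4Y$. So the set $H$ of pixels of level $T$ at which $x\ge n/2$ satisfies
$$R_T\subset H,\qquad|H|\le8Y/n=n^2/2 .$$
The event $\{\tau_k<T\}$, and the output on that event, are determined by the first $T-1$ levels. For a fixed set $H$ with $|H|\le n^2/2$, the arithmetic–geometric mean inequality over the $8n$ segments gives $\mathbb P(R_T\subset H)\le2^{-8n}$.

Therefore the error is at least $n^2/16=Y/(144T)$ with probability at least $1-\frac18-2^{-8n}\ge\frac34$. $\square$

**Remark 4.** On these instances, Lemma 2.1 gives the error $O(Y\log k/k)$ for $k$ steps of the EM-Type iteration. The upper and lower bounds differ by a factor $O(\log^2k)$.

## 6. Conclusion

The number of regularization steps needed for Poisson reconstruction depends on the structure of the regularization. For general convex $J$ accessed through such steps, the $1/k$ rate of EM-Type algorithms cannot be improved beyond logarithms. For convex submodular $J$, the comparison principle lets us find detector weights quickly. This yields a deterministic rate $1/k^2$ up to logarithms of the accuracy and the intensity range, uniformly in the imaging operator and the resolution.

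These are worst-case results. The constants in Algorithm 2 were not optimized, and we make no claim about practical running time. The analysis does not cover inexact regularization steps, non-convex $J$, or the forward-difference discretization of isotropic TV.
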